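# What Collaboration Is Worth: An Optimal-Transport Law for the Utility-Privacy Trade-off in Convex Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can remove part of one client's privacy noise by using what the other clients send. Existing methods assume a structure, such as low rank of the stacked models. We determine how much noise can be removed without such an assumption. We study empirical risk for $K$ clients with $m$ convex Lipschitz losses each. All $K$ personalized models are released, under record-level $\mu^2/2$-concentrated differential privacy with $\mu\le1$.

Let $\pi$ be the distribution, on the unit ball, of the models with which the algorithm competes. Let $\mathcal F(\pi)$ be its maximal correlation with a standard Gaussian, and put $\mathcal V=\inf_\nu\{2\mathcal F(\nu)/(m\mu)+W_1(\pi,\nu)\}$. One protocol, which has an untrusted server and does not know $\pi$, loses at most $\mathcal V+o(1)$ as $K\to\infty$ in fixed dimension. For every $K$ and $m$, even a trusted curator who knows $\pi$ loses $\Omega(\mathcal V/\log(2/\mathcal V))$. If $\mu$ is below an absolute constant and $m$ is large in terms of $\pi$ and $\mu$, the logarithm disappears, and the many-client trade-off is $\Theta(\mathcal F(\pi)/(m\mu))$. For finite $K$, we also determine the minimax loss of untrusted-server protocols against every set of stacked models, up to one logarithm.

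## 1. Introduction

In differentially private federated learning, each client perturbs what it sends. A client that trains a $d$-dimensional convex model alone on $m$ records pays an excess risk of order $\sqrt d/(m\mu)$ (Bassily et al., 2014). The noise is independent across clients while their models are related, so a server that examines all uploads together should be able to remove some of it. FedCEO (Li et al., 2024) builds on this observation. It stacks the noisy models into a tensor and shrinks that tensor toward low rank.

Low rank is only one guess about how clients are related. Three questions come before any such guess. How much noise can collaboration remove for a given population of clients? Must the server know the structure? Must it be trusted?

We answer them for convex Lipschitz losses. Imagine that the server receives pure Gaussian noise and hands out the population's models to the clients so as to fit this noise as well as possible. The average fit is an optimal-transport quantity $\mathcal F(\pi)$. We show that it takes the place of $\sqrt d$, and that with enough clients neither knowledge nor trust improves on it by much.

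**Contributions.** Throughout, the risk is empirical, comparator models lie in the unit ball, and privacy is $\mu^2/2$-zCDP with $\mu\le1$.

1. **Servers that need no structure.** With clients that only add Gaussian noise to gradients, an untrusted server attains the value $\mathcal V(\pi)$ for all populations at once, up to a remainder that vanishes as $K\to\infty$ (Theorem 4.1). One version solves polynomially many convex programs, but its guarantee needs $K$ exponential in $d$. Another is computationally inefficient, but needs $K$ only nearly linear in $d$ for clustered populations.
2. **Optimality for each population.** No trusted curator who knows $\pi$ beats $\mathcal V(\pi)$ by more than a logarithmic factor, for any $K$ and $m$ (Theorem 4.2). For small $\mu$ and sufficiently large $m$, the factor is an absolute constant (Theorem 4.3).
3. **Every structure, for every number of clients.** For an arbitrary set of stacked models, we give the minimax loss over all fully interactive protocols with an untrusted server, up to one logarithm (Theorem 4.5). This settles the rate for FedCEO's tensor structure in the convex Lipschitz class, up to logarithms (Section 5).

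### 1.1 Related Work

Jain et al. (2021), Shen et al. (2023) and Snedeker et al. (2025) study private personalization with a shared low-dimensional representation. There a client's own model need not protect its own data; Aliakbarpour et al. (2024) compare such privacy notions. We follow the cross-silo setting, in which every released model protects every record. In that setting, Wu et al. (2019) and Lowy and Razaviyayn (2023) treat a single shared model, and Liu et al. (2022) analyze shrinkage toward the mean. Chen et al. (2026) treat low-rank tensor regression, with lower bounds that exclude the privacy term. Each of these analyses fixes a structure in advance.

For one model, Talwar et al. (2014) bound the private excess risk through Gaussian width and a mirror map; see also Su et al. (2023). Adding noise and then projecting is due to Nikolov et al. (2013). Błasiok et al. (2019) combine it with chaining and packing for query release.

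Several of our tools are borrowed.

- The server loop is perturbed-leader learning with a random playout (Kalai and Vempala, 2005; Rakhlin et al., 2012; Abernethy et al., 2014), with penalties in the style of Foster et al. (2015).
- Competing with an oracle who knows the population is Robbins's (1951) compound decision principle. In one dimension, our matching penalty is a sorted penalty like SLOPE (Bogdan et al., 2015).
- The functional $\mathcal F$ is Fernique's (1976). Liu (2025) relates it to permutation orbits and rate-distortion theory, and we use the comparison theorem that van Handel (2025) derives from this work.
- Chaining with mutual information follows Russo and Zou (2016) and Asadi et al. (2018). The step in Appendix B.5 that hides everything but a sum is related to the oblivious-mechanism reduction of Bhaskara et al. (2012).

## 2. Preliminaries

### 2.1 Federated Learning

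A *record* is a convex $1$-Lipschitz function on $\mathbb R^d$. Client $k\in[K]$ holds a dataset $D_k$ of $m$ records, with average $f_{D_k}$. A *stack* is a matrix $W\in\mathbb R^{K\times d}$ whose row $w_k$ is the model of client $k$. Put
$$F_D(W)=\frac1K\sum_k f_{D_k}(w_k),\qquad |W|=\frac1K\sum_k\|w_k\|.$$
Then $F_D$ is $1$-Lipschitz for $|\cdot|$. We write $B$ for the Euclidean unit ball, $Z$ for a standard Gaussian vector or stack, and $c,C$ for positive absolute constants. Algorithms are measurable and have integrable outputs.

**Definition 2.1 (Utility loss).** For an algorithm with output $\hat W$, a stack $X\in B^K$ and a distribution $\pi$ on $B$, let
$$\epsilon_u(X)=\sup_D\{\mathbb E F_D(\hat W)-F_D(X)\},\qquad \bar\epsilon_u(\pi)=\mathbb E_{X\sim\pi^{\otimes K}}\,\epsilon_u(X).$$

If $X$ consists of the clients' optimal models, then $\epsilon_u(X)$ bounds the excess empirical risk. The definition is agnostic: it also covers comparators that are not minimizers, and our lower bounds use this.

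### 2.2 Differential Privacy

An algorithm is **$\mu$-private** if it is $\mu^2/2$-zCDP (Bun and Steinke, 2016). That is, replacing one record changes its output law by at most $\alpha\mu^2/2$ in Rényi divergence of each order $\alpha>1$. This implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta$. We always assume $0<\mu\le1$, and we set
$$s=\frac{2}{m\mu}.$$

A **curator** is any $\mu$-private map from all the records to $\hat W$.

A **protocol** is a finite sequence of public messages among the clients and an untrusted server, ending with $\hat W$. Each message depends only on the sender's data, the sender's independent coins and the earlier messages. The whole transcript must be $\mu$-private. Every protocol is therefore a curator, and $m=1$ is the local model.

### 2.3 Optimal Transport

For a distribution $\nu$ with finite second moment, define
$$\mathcal F(\nu)=\sup\{\mathbb E\langle X,Z\rangle:\ X\sim\nu,\ Z\sim N(0,I_d)\},$$
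where the supremum is over couplings. With $W_p$ the Wasserstein distance, $2\mathcal F(\nu)=d+\mathbb E\|X\|^2-W_2^2(\nu,N(0,I_d))$.

**Definition 2.2 (Value of a population).**
$$\mathcal V(\pi)=\inf_\nu\{s\,\mathcal F(\nu)+W_1(\pi,\nu)\}\ \le\ \min\{1,\ s\,\mathcal F(\pi)\}.$$

Here $\nu$ is a simplified population, and $W_1$ is the cost of the details given up. We write $\pi_X$ for the empirical distribution of the rows of $X$, and $g(S)=\mathbb E\sup_{W\in S}\langle Z,W\rangle$ for Gaussian width. We set $\ell(v)=v/\log(2/v)$ on $(0,1]$ and $\ell(0)=0$; this function is increasing.

## 3. Main Algorithm

### 3.1 Accumulate and Denoise

A denoiser is specified by a compact set $\mathcal S$ of stacks and a continuous penalty $R$ on it:
$$\Phi(U)=\max_{W\in\mathcal S}\{\langle U,W\rangle-R(W)\},\qquad \mathcal D(U)=\text{a maximizer}.$$

**Algorithm 1.** Set $U_0=0$. For $t=1,\dots,T$:

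1. The server sets $s_t=s\sqrt{(T-t+1)/T}$ and broadcasts $W_t=\mathbb E_Z\,\mathcal D(U_{t-1}+s_tZ)$.
2. Client $k$ averages subgradients of its records at row $k$ of $W_t$, adds $N(0,Ts^2I_d)$ noise, and uploads the result.
3. The server stacks the uploads into $\tilde G_t$ and sets $U_t=U_{t-1}-\tilde G_t/T$.

Output $\hat W=\frac1T\sum_tW_t$.

If $\mathcal S$ is a Frobenius ball and $R$ is a multiple of the tensor nuclear norm, then $\mathcal D$ is FedCEO's singular value thresholding followed by a rescaling. We use two other denoisers. Below, $\tau$ ranges over permutations of the clients.

**Matching denoiser.** The server draws a Gaussian stack $Z'$ once. It takes $\mathcal S=B^K$ and
$$R(W)=s\max_\tau\sum_k\langle w_k,Z'_{\tau(k)}\rangle .$$

**Codebook denoiser.** Let $\Lambda=\log(3Km)$, and fix a $1/(Km)$-net of $B$ with at most $e^{d\Lambda}$ points. Let $\mathcal S$ consist of the stacks with all rows in the net. If $W$ has exactly $M$ distinct rows, set
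$$R(W)=sK\omega(W)+s\sqrt{6KMd\Lambda},\qquad \omega(W)=\frac1K\,\mathbb E\max_\tau\sum_k\langle Z_k,w_{\tau(k)}\rangle .$$

### 3.2 Analysis

**Theorem 3.1.** *Algorithm 1 is $\mu$-private, whatever the server broadcasts. Let $\rho=\max_{W\in\mathcal S}\|W\|_F$. For every $X$ and every $Y\in\mathcal S$,*
$$\epsilon_u(X)\le|X-Y|+\frac{R(Y)+\mathbb E\,\Phi(sZ)}{K}+\frac{\rho}{sT}.$$

*Proof.* See Appendix B.1.

The noise enters only through $\mathbb E\,\Phi(sZ)$, which measures how well the denoiser can fit a single draw of pure noise. This term does not grow with the number of rounds.

### 3.3 On Scalability

The expectation in step 1 can be replaced by an average of $b$ samples, at an extra cost of $\rho/\sqrt{Kb}$. By duality for the assignment problem, one call to the matching denoiser is a second-order cone program with $O(K^2)$ constraints. We assume such programs are solved exactly. Taking $T=b=\lceil K/s^2\rceil$ makes the sampling cost at most $s/\sqrt K$. We know no efficient implementation of the codebook denoiser.

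## 4. Utility-Privacy Trade-off Analysis

### 4.1 Utility Analysis

Let $\kappa_K$ be the expected $W_1$ distance between $N(0,I_d)$ and the empirical distribution of $K$ samples from it. For fixed $d$ it tends to zero, at rate $K^{-1/d}$ when $d\ge3$.

Let $q_M(X)$ be the least average distance from $x_k$ to the mean of its group, over partitions of the clients into at most $M$ groups.

**Theorem 4.1 (Universal servers).** *Let $T\ge K/s^2$. For every $X\in B^K$, the matching denoiser gives*
$$\epsilon_u(X)\le\mathcal V(\pi_X)+s\,(2\kappa_K+K^{-1/2}),$$
*and the codebook denoiser gives*
$$\epsilon_u(X)\le\mathcal V(\pi_X)+\min_{M}\Big\{q_M(X)+6s\sqrt{Md\Lambda/K}\Big\}.$$
*The same bounds hold for $\bar\epsilon_u(\pi)$, with $\mathcal V(\pi)$ in place of $\mathcal V(\pi_X)$ and the remainders averaged over $X$.*

*Proof.* See Appendix B.2.

### 4.2 The Cost of Privacy

Both lower bounds allow the algorithm to be trusted and to be designed for $\pi$.

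**Theorem 4.2.** *For all $d,K,m$, all $\mu\le1$ and every $\pi$ on $B$, every curator satisfies*
$$\bar\epsilon_u(\pi)\ge c\,\ell(\mathcal V(\pi)).$$

*Proof.* See Appendix B.4.

**Theorem 4.3.** *There is an absolute constant $\mu_0>0$ with the following property. For every $d$, every $\pi$ on $B$ and every $\mu\le\mu_0$, there is an $m_0$ such that, for all $m\ge m_0$ and all $K$, every curator satisfies*
$$\bar\epsilon_u(\pi)\ge c\,s\,\mathcal F(\pi).$$

*Proof.* See Appendix B.5. The $m_0$ that the proof provides is at least exponential in $d$.

### 4.3 The Optimal Utility-Privacy Trade-off

Theorems 4.1–4.3 together give the main result.

**Corollary 4.4 (Transport law).** *Fix $d,m$, $\mu\le1$ and $\pi$. Algorithm 1 with the matching denoiser and $T\ge K/s^2$ satisfies $\limsup_{K\to\infty}\bar\epsilon_u(\pi)\le\mathcal V(\pi)$, while no curator goes below $c\,\ell(\mathcal V(\pi))$. If also $\mu\le\mu_0$ and $m\ge m_0(\pi,\mu)$, then this protocol satisfies*
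$$c\,\frac{\mathcal F(\pi)}{m}\ \le\ \limsup_{K\to\infty}\ \bar\epsilon_u(\pi)\cdot\mu\ \le\ 2\,\frac{\mathcal F(\pi)}{m},$$
*and the left inequality holds for every sequence of curators.*

With finitely many clients, the server must also pay for learning the structure. For a nonempty set $\Theta\subseteq B^K$, define
$$\Gamma(\Theta)=\inf_{S\text{ compact}}\Big\{\frac{s\,g(S)}K+\sup_{X\in\Theta}\ \min_{Y\in S}|X-Y|\Big\}\le1 .$$

**Theorem 4.5 (Every structure).** *For all $d,K,m$, all $\mu\le1$ and every nonempty $\Theta\subseteq B^K$,*
$$c\,\ell(\Gamma(\Theta))\ \le\ \inf_{\text{protocols}}\ \sup_{X\in\Theta}\epsilon_u(X)\ \le\ \Gamma(\Theta).$$
*The upper bound is approached by Algorithm 1.*

*Proof.* See Appendix B.6.

**Summary.** FedCEO lets clients add Gaussian noise and leaves the structure to the server. In the convex Lipschitz class, this division of labor is optimal up to one logarithm, for every structure, provided the server's denoiser suits that structure.

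## 5. Consequences

**Low rank is a second-moment relaxation.** Applying Cauchy–Schwarz in an eigenbasis of the covariance gives
$$\mathcal F(\pi)\le\operatorname{tr}\operatorname{Cov}(\pi)^{1/2}.$$
For $\pi=\pi_X$, the right side is $K^{-1/2}$ times the nuclear norm of the centered stack. So the transport law contains the nuclear-norm bound.

It can also be much smaller. The uniform distributions on $\{\pm e_1,\dots,\pm e_d\}$ and on the unit sphere have the same covariance. The first has $\mathcal F\le\sqrt{2\log 2d}$, and the second has $\mathcal F\ge\sqrt{d/2}$. In the regime of Theorem 4.3, a guarantee that depends only on the covariance must therefore be of order $s\sqrt d$ for both. For the first population, Corollary 4.4 gives $s\sqrt{\log d}$.

**Proposition 5.1.** *Let $r$ divide $K$.*

*(a) If $\Theta$ is the set of stacks in $B^K$ with at most $r$ distinct rows, then $\Gamma(\Theta)\ge\min\{1,s\sqrt{rd/(2K)}\}$.*

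*(b) View models as $d_1\times d_2$ matrices with $d_1\ge d_2$. Let $\Theta$ be the set of stacks in $B^K$ whose Fourier slices along the client axis have total rank at most $r$. Then*
$$\min\Big\{1,\ s\sqrt{rd_1/(2K)}\Big\}\le\Gamma(\Theta)\le\min\Big\{1,\ Cs\sqrt{r(d_1+\log K)/K}\Big\}.$$

*Proof.* See Appendix B.7.

**Clustered clients.** For $r$ unknown clusters, Theorem 4.1 gives $s\sqrt{2\log r}+6s\sqrt{rd\Lambda/K}$. By part (a) and Theorem 4.5, the second term is unavoidable up to logarithms, as long as it is below one.

**FedCEO's structure.** When each client is one locally private user ($m=1$), part (b) and Theorem 4.5 give the minimax loss $\min\{1,\sqrt{rd_1/K}/\mu\}$ up to logarithms. The square root of the dimension reported by Li et al. (2024) appears, but the loss decays like $K^{-1/2}$ rather than $K^{-1}$. Their bound concerns a global model with smooth, strongly convex losses, so the two statements cover different classes.

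## 6. Conclusion

For convex Lipschitz losses, the privacy cost that remains after optimal collaboration is described by optimal transport between the client population and the noise. An untrusted server reaches this cost without knowing the population.

We have not determined whether the logarithms in Theorems 4.2 and 4.5 are necessary. Our lower bounds concern zCDP rather than a single pair $(\epsilon,\delta)$, and we do not treat generalization or strongly convex losses. An efficient server with the codebook guarantee also remains open.

## Appendix A. More on Preliminaries

**Privacy** (Bun and Steinke, 2016). Gaussian noise of variance $\sigma^2$ on a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition. A data-independent mixture of $\mu$-private algorithms is $\mu$-private. For a $\mu$-private algorithm, replacing $n$ records gives KL divergence at most $n^2\mu^2/2$. If $P,Q$ are its output laws on neighboring datasets, Hölder's inequality gives
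$$P(A)\le e^{(\alpha-1)\mu^2/2}\,Q(A)^{1-1/\alpha}\qquad(\alpha>1).\tag{1}$$

**Brenier (1991), McCann (1995).** For every $\pi$ on $B$ there is a convex $1$-Lipschitz $\varphi$ with $\nabla\varphi(Z)\sim\pi$ and $\mathbb E\langle\nabla\varphi(Z),Z\rangle=\mathcal F(\pi)$.

**Van Handel (2025, Theorem 1.1).** There is an absolute $C_0\ge1$ with the following property. If $\Xi$ is centered and $\Pr(|\langle e,\Xi\rangle|>t)\le2e^{-t^2/2}$ for all unit $e$ and all $t\ge0$, then $\mathbb Ef(\Xi)\le\mathbb Ef(C_0Z)$ for every convex $f$.

**Gaussian facts.** We use Gaussian concentration, the Sudakov–Fernique inequality, and the bound $g(S)\le\max_{W\in S}\|W\|_F\sqrt{2\log|S|}$ for finite $S$. Every distribution $Q$ satisfies $\|\text{mean}(Q)\|^2\le2\,\mathrm{KL}(Q\,\|\,N(0,I))$. Conditioning on a random vector $A$ and applying Cauchy–Schwarz gives
$$\mathbb E\langle Z,A\rangle\le\sqrt{2\,I(Z;A)\,\mathbb E\|A\|^2}.\tag{2}$$

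**The Huber function.** Let $h_\theta(t)=\int_0^t\min\{\theta u,1\}\,du$. The following hold for $h=h_\theta$, by checking its two pieces.

- (H1) $h(a+b)\le2h(a)+2h(b)$ and $h_{2\theta}\le2h_\theta$.
- (H2) $h(a)\le ah'(a)\le2h(a)$ and $h'(a)^2\le2\theta h(a)$.
- (H3) $t-1/(2\theta)\le h(t)\le\theta t^2/2$.
- (H4) If $v'$ is $v$ clipped to norm $1/\theta$, then $h(\|v\|)=\frac\theta2\|v'\|^2+\|v-v'\|$.

**Inversion.** If $v\le1$ and $v\le C\epsilon\log(2+1/\epsilon)$, then $\epsilon\ge c\,\ell(v)$. This is clear for $\epsilon\ge1$. For $\epsilon<1$ we have $v\le C'\sqrt\epsilon$, and hence $\log(2+1/\epsilon)\le C''\log(2/v)$.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 3.1

Each upload has sensitivity $2/m$ and noise variance $Ts^2$, so it is $\mu^2/(2T)$-zCDP. A record affects only its own client's $T$ uploads, and privacy follows by composition.

Let $\Phi_t(U)=\mathbb E\,\Phi(U+s_tZ)$, with $s_{T+1}=0$. The function $\Phi$ is convex and $\rho$-Lipschitz, with gradient $\mathcal D$ almost everywhere. Hence $\nabla\Phi_t(U_{t-1})=W_t$. For $t\le T$ and a unit stack $V$, Gaussian integration by parts gives
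$$\nabla^2\Phi_t(U)[V,V]=s_t^{-1}\,\mathbb E\big[\langle\mathcal D(U+s_tZ),V\rangle\langle Z,V\rangle\big]\le\rho/s_t .$$

Let $G_t$ be the noiseless gradient stack, so that $\|G_t\|_F^2\le K$. Since $s_{t+1}^2+s^2/T=s_t^2$, averaging over the noise of round $t$ gives
$$\mathbb E_t\,\Phi_{t+1}(U_t)=\Phi_t\Big(U_{t-1}-\frac{G_t}T\Big)\le\Phi_t(U_{t-1})-\frac{\langle G_t,W_t\rangle}T+\frac{\rho K}{2s_tT^2}.$$
Sum over $t$ and use $\sum_t1/s_t\le2T/s$. Also use $\Phi(U_T)\ge\langle U_T,Y\rangle-R(Y)$ and $\mathbb EU_T=-\frac1T\sum_t\mathbb EG_t$. This yields
$$\frac1T\sum_t\mathbb E\langle G_t,W_t-Y\rangle\le R(Y)+\mathbb E\,\Phi(sZ)+\frac{\rho K}{sT}.$$
By convexity, the left side is at least $K(\mathbb EF_D(\hat W)-F_D(Y))$. Finally, $F_D(Y)\le F_D(X)+|X-Y|$.

If a $b$-sample average $W_t'$ is broadcast instead, the last display still holds with $G_t$ evaluated at $W_t'$. Moreover $\mathbb E\langle G_t,W_t'-W_t\rangle\le\rho\sqrt{K/b}$, which proves the claim in Section 3.3. ∎

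### B.2 Proof of Theorem 4.1

For both denoisers, $\rho/(sT)\le s/\sqrt K$. We first show that, for every $Y\in B^K$,
$$\epsilon_u(X)\le|X-Y|+s\,\omega(Y)+\text{(the stated remainder)}.\tag{3}$$

*Matching denoiser.* We have $\mathbb E_{Z'}R(Y)=sK\omega(Y)$ and
$$\Phi(sZ)\le s\min_\tau\sum_k\|Z_k-Z'_{\tau(k)}\|=sK\,W_1(\pi_Z,\pi_{Z'}).$$
The right side has mean at most $2sK\kappa_K$. Applying Theorem 3.1 for each $Z'$ and averaging gives (3).

*Codebook denoiser.* Split $\mathcal S$ into permutation orbits. An orbit with $M$ distinct rows is determined by $M$ net points and their multiplicities, so there are at most $e^{2Md\Lambda}$ such orbits.

For each orbit, the maximum of $\langle Z,W\rangle$ over its members is $\sqrt K$-Lipschitz in $Z$ and has mean $K\omega(W)$. By Gaussian concentration, its expected excess over $K\omega(W)+\sqrt{6KMd\Lambda}$ is at most $\sqrt K e^{-3Md\Lambda}$. Therefore
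$$\mathbb E\,\Phi(sZ)\le s\sqrt K\sum_{M\ge1}e^{-Md\Lambda}\le s\sqrt K/2 .$$

Take a partition attaining $q_M(X)$, and let $\tilde X,\tilde Y$ replace the rows of $X,Y$ by their group means. This operation is an average of permutations, and both $\omega$ and $|\cdot|$ are convex and permutation invariant. So $\omega(\tilde Y)\le\omega(Y)$ and $|\tilde X-\tilde Y|\le|X-Y|$.

Round the rows of $\tilde Y$ to the net. This moves it by at most $1/(Km)\le s/(2K)$ in $|\cdot|$, and it changes $\omega$ by at most $\sqrt d/K$. Theorem 3.1 at the rounded stack gives (3), because $\frac12+1+\sqrt6+\frac12+1\le6$.

*From (3) to $\mathcal V$.* Projecting each row of an arbitrary $Y$ onto $B$ does not increase $|X-Y|$. By Sudakov–Fernique, it does not increase $\omega(Y)$ either. So (3) holds for all $Y$.

Given $\nu$, take an optimal $W_1$ coupling of $\pi_X$ and $\nu$, and draw each $y_k$ from its conditional law given $x_k$. Then $\mathbb E|X-Y|=W_1(\pi_X,\nu)$. Let $\tau$ be the maximizing permutation in $\omega(Y)$, and let $k$ be uniform. The pair $(y_{\tau(k)},Z_k)$ couples $\nu$ with $N(0,I_d)$, so $\mathbb E\,\omega(Y)\le\mathcal F(\nu)$. Take the infimum over $\nu$.

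For $\bar\epsilon_u(\pi)$, use independent pairs $(x_k,y_k)$ from an optimal coupling of $\pi$ and $\nu$. ∎

### B.3 Two Lemmas for the Lower Bounds

The first lemma turns any learner into a device that improves a guess $y$ of $x$ while revealing little information about $x$.

**Lemma B.1.** *Fix $\theta>0$ and $\eta\in(0,1]$, and let $h=h_\theta$. There are datasets $D_y$ and random datasets $D_{x,y}$ with the following property. Let $\mathcal M$ be any $\mu$-private mechanism on one client's records, whose output includes a model $\hat w$. Then, with $D=D_{x,y}$,*
$$\mathrm{KL}\big(\mathcal M(D_{x,y})\,\|\,\mathcal M(D_y)\big)\le16\,\theta\,h(\|x-y\|)/s^2,\tag{4}$$
$$\mathbb E\,h(\|\hat w-x\|)\le8\eta\,h(\|x-y\|)+\frac8\eta\,\mathbb E[f_D(\hat w)-f_D(x)].\tag{5}$$

*Proof.* Let $a=\|x-y\|$ and $\lambda=m\,h'(a)\le m$. Every record of $D_y$ is $\frac\eta4h(\|w-y\|)$. To form $D_{x,y}$, add $\frac12\|w-x\|$ to the first $n$ records. Here $n=\lceil\lambda\rceil$ if $\lambda\ge1$, and $n\sim\mathrm{Bernoulli}(\lambda)$ otherwise. All records are convex and $1$-Lipschitz.

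*Proof of (4).* If $\lambda\ge1$, group privacy bounds the divergence by $2\lambda^2\mu^2$. If $\lambda<1$, let $P_0,P_1$ be the output laws for $n=0,1$. Then
$$\mathrm{KL}\le\lambda^2\chi^2(P_1\|P_0)\le\lambda^2(e^{\mu^2}-1)\le2\lambda^2\mu^2 .$$
Now (H2) gives (4).

*Proof of (5).* Let $u=\|\hat w-x\|$ and $b=\|\hat w-y\|$. We claim that
$$h(u)\le2\,(h(b)-h(a))+4h'(a)\min\{u,a\}.\tag{6}$$
If $u\le a$, this follows from $h(u)\le h'(a)u$ and $h(b)-h(a)\ge-h'(a)u$. If $u>a$, it follows from $h(u)\le2h(a)+2h(b)$ and $h(a)\le ah'(a)$.

Next we claim that
$$h'(a)\,\mathbb E\min\{u,a\}\le2\eta\,h(a)+\frac1\eta\,\mathbb E\Big[\frac nm\,u\Big].\tag{7}$$
This is immediate if $a=0$ or $\lambda\ge1$. Otherwise, let $z=\min\{u/a,1\}$, and write $\mathbb E_i$ for expectation under $P_i$. The Rényi bound of order two and Cauchy–Schwarz give $\mathbb E_0z\le\sqrt{e\,\mathbb E_1z}$. The same bound holds trivially for $\mathbb E_1z$, so
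$$\mathbb Ez\le\sqrt{e\,\mathbb E_1z}\le\eta+\mathbb E_1z/\eta .$$
Multiply by $ah'(a)$. Then (7) follows from $ah'(a)\le2h(a)$ and $\mathbb E[nu/m]\ge ah'(a)\,\mathbb E_1z$.

Finally, $f_D(\hat w)-f_D(x)=\frac\eta4(h(b)-h(a))+\frac n{2m}u$. So (6) and (7) give (5). ∎

**Lemma B.2.** *Suppose a curator has $\bar\epsilon_u(\pi)\le\epsilon$. For any joint law of a point $X\sim\pi$ and a dataset $D$, there is a $\mu$-private one-client mechanism with $\mathbb E[f_D(\hat w)-f_D(X)]\le\epsilon$.*

*Proof.* Give the input to a uniformly random client $k$, and give the other clients independent copies of $D$. Run the curator and return $\hat w_k$. This is a mixture of $\mu$-private mechanisms. Its expected excess loss equals the curator's average excess loss on $K$ independent copies of $(X,D)$, which is at most $\bar\epsilon_u(\pi)$. ∎

### B.4 Proof of Theorem 4.2

Suppose $\bar\epsilon_u(\pi)\le\epsilon$ with $\epsilon>0$. Put $\Delta=512\epsilon$, $\theta_j=2^j\Delta$ and $h_j=h_{\theta_j}$. Let $J\ge0$ be the least integer with $\theta_J\ge1/\Delta$, so that $J\le C\log(2+1/\epsilon)$.

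*Step 1: successive guesses.* We construct $Y_0=0,Y_1,\dots,Y_J$ jointly with $X\sim\pi$ so that
$$\mathbb E\,h_j(\|X-Y_j\|)\le\Delta,\qquad I(X;Y_1,\dots,Y_j)\le64\,\theta_j\Delta/s^2 .\tag{8}$$
For $j=0$ this follows from (H3).

Given level $j-1$, (H1) yields $\mathbb E\,h_j(\|X-Y_{j-1}\|)\le2\Delta$. Form $D=D_{X,Y_{j-1}}$ with $\theta=\theta_j$ and $\eta=1/32$. Let $Y_j$ be the output on $D$ of the mechanism from Lemma B.2. By (5),
$$\mathbb E\,h_j(\|X-Y_j\|)\le\Delta/2+256\epsilon=\Delta .$$
The reference law in (4) depends only on $Y_{j-1}$. Hence $I(X;Y_j\mid Y_0,\dots,Y_{j-1})\le32\theta_j\Delta/s^2$, and the chain rule gives (8).

*Step 2: a simplified population.* Write $Y_j-Y_{j-1}=A_j+A_j'$, where $A_j$ is the increment clipped to norm $1/\theta_j$. By (H1) and (H4),
$$\frac{\theta_j}2\,\mathbb E\|A_j\|^2+\mathbb E\|A_j'\|\le6\Delta .$$
Let $\nu$ be the law of $\bar Y=\mathbb E[\sum_jA_j\mid X]$. By (H3), $\mathbb E\|X-Y_J\|\le2\Delta$. Jensen's inequality then gives $W_1(\pi,\nu)\le(6J+2)\Delta$.

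Any coupling of $Z$ with $\bar Y$ extends to a coupling with $X$. Generate the $Y_j$ conditionally independently of $Z$ given $X$. Then $I(Z;A_j)\le I(X;Y_1,\dots,Y_j)$, and (2) gives
$$\mathbb E\langle Z,\bar Y\rangle=\sum_j\mathbb E\langle Z,A_j\rangle\le\sum_j\sqrt{\frac{128\,\theta_j\Delta}{s^2}\cdot\frac{12\Delta}{\theta_j}}\le\frac{40J\Delta}s .$$
Thus $\mathcal V(\pi)\le(46J+2)\Delta\le C\epsilon\log(2+1/\epsilon)$. Inversion completes the proof. ∎

### B.5 Proof of Theorem 4.3

Assume $\mathcal F(\pi)>0$, since otherwise there is nothing to prove. Set
$$\eta=\frac1{4C_0},\qquad\mu_0=\eta^2,\qquad a=\frac\mu\eta,\qquad\beta=\frac1{20a},\qquad L=\sqrt m .$$
By Lemma B.2, it suffices to find one law of $(X,D)$ that is hard for every one-client mechanism. Below, $o(1)$ refers to $m\to\infty$ and is uniform over mechanisms.

*Step 1: the instance.* Let $\varphi$ be the Brenier potential of $\pi$, and let $X=\nabla\varphi(Z)$. Put
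$$\tilde Z=Z\,\mathbf 1\{\|Z\|\le L\},\qquad\psi(w)=\sup_{\|z\|\le2L}\{\langle w,z\rangle-\varphi(z)\}.$$
Draw $\xi_1,\dots,\xi_m$ independently from $N(0,I_d/(100\log m))$. If some $\|\xi_i\|>1/4$, reset all of them to zero. With $\bar\xi$ their mean, record $i$ is
$$f_i(w)=\frac\beta{2m}\,\psi(w)-\Big\langle\xi_i-\bar\xi+\frac{\beta\tilde Z}m,\ w\Big\rangle .$$
Each record is convex, and it is $1$-Lipschitz once $m\ge16\beta^2$. The $\xi_i$ cancel in the average, so
$$f_D=\frac\beta m\Big(\frac12\psi-\langle\tilde Z,\cdot\rangle\Big).$$

*Step 2: the excess loss.* Since $X=\nabla\varphi(Z)$, we have $\psi(X)\le\langle X,Z\rangle-\varphi(Z)$. Also $\mathbb E\|Z-\tilde Z\|=o(1)$. Therefore
$$\frac m\beta\,\mathbb Ef_D(X)\le-\frac12\mathcal F(\pi)-\frac12\mathbb E\varphi(Z)+o(1).$$
For $\|v\|\le L$, the definition of $\psi$ gives $\frac12\psi(w)-\langle v,w\rangle\ge-\frac12\varphi(2v)$. Condition on the output $\hat w$ and apply this with $v=\mathbb E[\tilde Z\mid\hat w]$. Writing $\hat Z=\mathbb E[Z\mid\hat w]$, we obtain
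$$\frac m\beta\,\mathbb E[f_D(\hat w)-f_D(X)]\ge\frac12\mathcal F(\pi)+\frac12\big(\mathbb E\varphi(Z)-\mathbb E\varphi(2\hat Z)\big)-o(1).\tag{9}$$

*Step 3: a shift of $Z$ costs one record.* Fix a unit vector $e$. Let $Q$ be the law of $\hat w$, and let $Q'$ be its law when $Z$ is replaced by $Z+ae$.

Let $\xi'$ be obtained from $\xi$, before resetting, by adding $\beta ae$ to one uniformly chosen $\xi_i$. This vector has norm $1/20$. The likelihood ratio of $\xi'$ to $\xi$ is an average of $m$ independent terms, each with mean one and second moment $m^{1/4}$. So $\chi^2(\xi'\|\xi)\le m^{-3/4}=o(1)$.

Markov's inequality for $e^{3\|Z\|^2/8}$, with a union bound, gives $\Pr(\max_i\|\xi_i\|>1/5)\le2^dm^{-1/2}$. So with probability $1-o(1)$ we have both $\max_i\|\xi_i\|\le1/5$ and $\|Z\|\le L-a$. On this event, the datasets built from $(Z,\xi)$ and from $(Z+ae,\xi')$ differ in exactly one record. By (1) and Jensen's inequality, every event $A$ satisfies
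$$Q'(A)\le e^{(\alpha-1)\mu^2/2}\,Q(A)^{1-1/\alpha}+o(1).$$

Take $A=\{\langle e,\hat Z\rangle>t\}$ and $p_m=Q(A)$. The Gaussian change of measure and conditional Jensen give
$$Q'(A)=\mathbb E\big[e^{a\langle e,Z\rangle-a^2/2}\,\mathbf 1_A\big]\ge e^{at-a^2/2}\,p_m .$$

*Step 4: comparison with a Gaussian.* Consider any sequence of mechanisms with $m\to\infty$. Since $\mathbb E\|\hat Z\|^2\le d$, along a subsequence $\hat Z$ converges in law to a centered vector $\Xi$, and $\mathbb E\varphi(2\hat Z)\to\mathbb E\varphi(2\Xi)$.

Let $p=\Pr(\langle e,\Xi\rangle>t)$. At continuity points $t$, Step 3 gives
$$p\le\exp\big(\alpha^2\mu^2/2-\alpha(at-a^2/2)\big).$$
Suppose $t\ge\eta$. Then $t\ge a$, because $\mu\le\eta^2$. Choosing $\alpha=at/(2\mu^2)>1$ gives $p\le e^{-t^2/(8\eta^2)}$, and right-continuity extends this to every $t\ge\eta$. For $t<\eta$ we have $2e^{-t^2/(8\eta^2)}>1$.

So $\Xi/(2\eta)$ satisfies the hypothesis of van Handel's theorem, and
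$$\mathbb E\varphi(2\Xi)\le\mathbb E\varphi(4\eta C_0Z)=\mathbb E\varphi(Z).$$
The sequence was arbitrary, so $\mathbb E\varphi(2\hat Z)\le\mathbb E\varphi(Z)+o(1)$ uniformly over mechanisms. For large $m$, (9) now bounds the excess loss below by $\beta\mathcal F(\pi)/(4m)=\eta\,s\,\mathcal F(\pi)/160$. ∎

### B.6 Proof of Theorem 4.5

For the upper bound, apply Theorem 3.1 with $\mathcal S=S$ and $R=0$, and let $T\to\infty$.

For the lower bound, suppose a protocol has $\epsilon_u\le\epsilon$ on $\Theta$, with $\epsilon>0$. Put $\Delta=10^6\epsilon$ and $H_\theta(V)=\frac1K\sum_kh_\theta(\|v_k\|)$.

*Step 1: information adds over clients.* Fix stacks $X\in\Theta$ and $Y$. Let $P_X$ be the law of the transcript when the clients independently hold $D_{x_k,y_k}$. Let $P_0$ be its law when they hold $D_{y_k}$. Let $P_X^{(k)}$ be as $P_X$, except that client $k$ holds $D_{y_k}$.

The clients' data and coins are independent, and they remain independent given any prefix of the transcript. So the conditional law of a client's next message, given the prefix, depends only on that client's input distribution. Group the terms of the chain rule by sender, and apply (4):
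$$\mathrm{KL}(P_X\|P_0)=\sum_k\mathrm{KL}(P_X\|P_X^{(k)})\le16K\theta\,H_\theta(X-Y)/s^2 .$$
Averaging (5) over the clients gives
$$\mathbb E\,H_\theta(\hat W-X)\le8\eta\,H_\theta(X-Y)+8\epsilon/\eta .$$

*Step 2: local packings are small.* Let $\mathcal P\subseteq\Theta$ be finite. Suppose $H_\theta(X-Y)\le2\Delta$ for all $X\in\mathcal P$, and $H_\theta(X-X')>\Delta$ for distinct $X,X'\in\mathcal P$.

With $\eta=1/1280$, Markov's inequality shows that $H_\theta(\hat W-X)\le\Delta/4$ with $P_X$-probability at least $0.9$. By (H1), this event identifies $X$ within $\mathcal P$. For $|\mathcal P|\ge2$, Fano's inequality then shows that a uniform $X\in\mathcal P$ shares at least $0.43\log|\mathcal P|$ nats with the transcript. By Step 1,
$$\log|\mathcal P|\le75K\theta\Delta/s^2 .\tag{10}$$

*Step 3: chaining.* Let $\theta_j=2^j\Delta$, and let $J\ge0$ be the least integer with $\theta_J\ge1/\Delta$. Build a tree with root $0$. The children of a node $Y$ at depth $j-1$ form a maximal subset of
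$$\{X\in\Theta:H_{\theta_j}(X-Y)\le2\Delta\}$$
whose pairwise differences have $H_{\theta_j}>\Delta$.

By (H3), (H1) and induction, every $X\in\Theta$ has a node $Y$ at depth $j$ with $H_{\theta_j}(X-Y)\le\Delta$. At depth $J$, (H3) gives $|X-Y|\le2\Delta$. By (10), the number of nodes at depth $j$ is at most $\exp(150K\theta_j\Delta/s^2)$.

Write each parent-to-child difference at depth $j$ as $A+A'$, where $A$ has its rows clipped to norm $1/\theta_j$. By (H4),
$$\|A\|_F^2\le4K\Delta/\theta_j,\qquad|A'|\le2\Delta .$$
Let $S$ be the set of sums of the parts $A$ along paths from the root to depth $J$. Every $X\in\Theta$ lies within $(2J+2)\Delta$ of $S$, and
$$g(S)\le\sum_{j=1}^J\sqrt{\frac{4K\Delta}{\theta_j}\cdot\frac{300K\theta_j\Delta}{s^2}}\le\frac{35JK\Delta}s .$$
Hence $\Gamma(\Theta)\le(37J+2)\Delta\le C\epsilon\log(2+1/\epsilon)$. Inversion completes the proof. ∎

### B.7 Proof of Proposition 5.1

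*Lower bounds.* Group the clients by their index modulo $r$. Let $\Theta_0$ consist of the stacks in $B^K$ that are constant on each group and have rows in a fixed subspace $E$ of dimension $d'$.

For (a), take $E=\mathbb R^d$. For (b), take $E$ to be the matrices supported on the first column, so that $d'=d_1$. Such a stack has at most $r$ nonzero Fourier slices, each of rank one. In both cases $\Theta_0\subseteq\Theta$.

Project the mean of $Z$ over each group onto $E$. Let $V$ be the stack whose row $k$ is the unit direction of this projection for the group of $k$. Then $\mathbb E[Z\mid V]=\gamma V$ with $\gamma\ge\sqrt{rd'/(2K)}$.

Put $\lambda=\min\{1,s\gamma\}$. Since $V\in\Theta_0$, every compact $S$ satisfies
$$K\lambda=\langle\lambda V,V\rangle\le\max_{Y\in S}\langle\lambda V,Y\rangle+K\sup_{X\in\Theta}\min_{Y\in S}|X-Y| .$$
By Jensen's inequality, the first term on the right has mean at most $(\lambda/\gamma)\,g(S)\le s\,g(S)$. Thus $\Gamma(\Theta)\ge\lambda$.

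*Upper bound in (b).* Let $X^{(j)}$ and $Z^{(j)}$ be the slices under the unitary Fourier transform. For $X\in\Theta$,
$$\langle Z,X\rangle\le\max_j\|Z^{(j)}\|_{\mathrm{op}}\sum_j\|X^{(j)}\|_*\le\sqrt{rK}\,\max_j\|Z^{(j)}\|_{\mathrm{op}} .$$
The real and imaginary parts of each $Z^{(j)}$ have independent Gaussian entries of variance at most one. So the maximum has mean at most $C\sqrt{d_1+\log K}$. Taking $S=\Theta$ or $S=\{0\}$ gives the claim. ∎
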